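# Sharp Hausdorff Stability for Gaussian Deconvolution of Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex body in the unit ball of $\mathbb R^d$, $d\ge2$, is observed through uniform random points with additive centered Gaussian errors. We determine the inverse modulus and the minimax risk in Hausdorff distance up to absolute constants, for every sample size, dimension and noise level. In fixed dimension and at a fixed positive noise level, the risk from $n$ points has order $(\log\log n/\log n)^2$. This closes the gap left by Brunel, Klusowski and Yang, whose upper bound was $\log\log n/\sqrt{\log n}$. One estimator attains the rate without any knowledge of the noise covariance, while the lower bound holds for known scalar noise. The upper proof shows that the edge of a projected convex body cannot be imitated by a smoothed or displaced edge. The matching bodies come from finite subgroups of a torus and from an analytic planar family. We also show that moments up to degree $D$ determine a body to the sharp accuracy $\min\{1,d^2/D^2\}$. For bodies containing a fixed ball, with fixed dimension and fixed known scalar noise, the inverse modulus in $W_2$ has order $(\log\log(1/\varepsilon)/\log(1/\varepsilon))^{5/2}$.

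**Keywords.** Gaussian deconvolution; convex body; Hausdorff distance; unknown noise covariance; minimax estimation.
**2020 Mathematics Subject Classification.** 62G05, 62C20, 52A20, 44A60.

## 1 Introduction

Schubr [1] found the sharp stability of Gaussian deconvolution near a log-concave reference with two-sided curvature bounds, for known noise. Uniform laws on convex bodies lie at the opposite end of the log-concave class. All their information is in a hard boundary, which the noise erases. We ask how well that boundary can be recovered, and whether the noise has to be known.

We answer both questions up to absolute constants. With $n$ points in dimension $d\ge2$ and noise covariance at most $\sigma^2I$, the order of the minimax Hausdorff risk depends only on $n^{-1/d}$ and $\sigma\sqrt d$. Ignorance of the covariance costs at most a constant factor. For fixed $d$ and $\sigma>0$ the risk has order $(\log\log n/\log n)^2$. At $\sigma=1$, reaching a small accuracy $\delta$ requires
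$$\log n\asymp \frac d{\sqrt\delta}\,\log\frac d\delta ,$$
uniformly in the dimension.

The results are stated in Section 2. Sections 3–5 prove the upper modulus, and Section 6 builds the matching bodies. The last two sections treat moments, transport and estimation.

### Relation to previous work

The closest work is by Brunel, Klusowski and Yang [2], who study this model with a fixed known scalar variance. They construct an estimator with Hausdorff risk $O_d(\log\log n/\sqrt{\log n})$ and prove a lower bound that is essentially $(\log n)^{-2}$. Our theorem determines the rate between these bounds. Earlier work on endpoints and supports under measurement error includes Goldenshluger–Tsybakov [3] and Meister [4], who uses moments. Without noise, the convex hull has the classical almost sure bound $(\log n/n)^{1/d}$ [5]. For smoothness classes of densities, an unknown noise level generally worsens the deconvolution rate [6]. For convex bodies it does not. Stability of convex bodies under finitely many moments is studied by Kousholt and Schulte [7].

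Several ingredients are classical. Polynomials of degree $k$ resolve an endpoint at scale $k^{-2}$; see [8] for doubling weights and [9] for related estimates on convex bodies. Our entire test function is the Fourier transform of the Kaiser window. The homothety condition below is a form of the measure contraction property [10]. Moment matching is a standard source of lower bounds for Gaussian mixtures [11], and our finite groups are Korobov's good lattice points [12]. From [1] we adapt the oscillation whose amplitude is the inverse square of its frequency, the midpoint transport comparison, and the countable minimum-distance selection.

### The proof mechanism

Project both laws onto a line and remove the smaller of the two noise variances. One law now has a hard edge, while the other may still have a Gaussian factor. We compare them through nonnegative functions that decay polynomially inside the edge and grow like $e^{c\sqrt w}$ outside it. The second law must then have polynomially controlled mass on one side and very rapid decay on the other. A Gaussian factor forbids such a bend unless its variance is tiny, and convexity then locates the endpoint. Raising the tests to a power proportional to $d$ makes all constants absolute.

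For sharpness, a subgroup of the torus with only $(Ck)^d$ elements integrates all trigonometric polynomials up to a degree of order $dk$. Its orbit leaves holes of radius of order $1/k$. Rotating an invariant body into such a hole preserves these moments and moves the boundary by an amount of order $k^{-2}$.

## 2 Model and main results

Throughout, $d\ge2$. Let $B$ be the closed unit ball and $\mathcal K_d$ the class of convex bodies contained in $B$. Write $h_K$ for the support function, $\mu_K$ for the uniform law, and
$$d_{\rm H}(K,K')=\max_{|u|=1}|h_K(u)-h_{K'}(u)|.$$
For $\Sigma\succeq0$ let $\gamma_\Sigma=N(0,\Sigma)$ and $P_{K,\Sigma}=\mu_K*\gamma_\Sigma$. The letter $G$ denotes a standard normal scalar. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and absolute.

A law $\mu$ with convex support $K\subset B$ is *contractive* if
$$\mu\big(x+\lambda(A-x)\big)\ge(\lambda/2)^d\mu(A)\qquad(x\in K,\ 0<\lambda\le1,\ A\text{ Borel}).\tag{1}$$
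This holds for $\mu_K$, and for every density on $K$ whose supremum is at most $2^d$ times its infimum.

We use a weak discrepancy between output laws. For each $j\ge1$ fix a $2^{-j}$-net $\mathcal N_j$ of the unit sphere with at most $(3\cdot2^j)^d$ points. Put $T_{P,u}(y)=P\{x:\langle x,u\rangle>y\}$ and
$$\mathcal O(P,Q)=\sup_{j\ge1}\,2^{-j}\max_{u\in\mathcal N_j}\,\sup_y\big|T_{P,u}(y)^{1/3}-T_{Q,u}(y)^{1/3}\big|^3 .\tag{2}$$
Its cube root satisfies the triangle inequality, and
$$\mathcal O(P,Q)\le\sup_{H\text{ half-space}}|P(H)-Q(H)|\le{\rm TV}(P,Q).$$

Let $\ell(x)=1+\log x$. For $0<r\le1$ and $\rho\ge0$, put $L=\ell(1/r)$ and
$$\omega_1=\frac{r+\rho}{\ell(1+\rho/r)^{3/2}},\qquad \omega_2=\frac{\ell(1+\rho^2L)^2}{L^2},\qquad \omega(r,\rho)=\min\{1,\omega_1,\omega_2\}.$$
There are three regimes:
$$\omega(r,\rho)\asymp\begin{cases}r,&\rho\le r,\\[2pt] \rho\,\ell(\rho/r)^{-3/2},&r\le\rho\le L^{-1/2},\\[2pt] \min\{1,\ell(\rho^2L)^2/L^2\},&\rho\ge L^{-1/2}.\end{cases}\tag{3}$$
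Indeed, if $\rho\le L^{-1/2}$, separating the cases $\rho\le\sqrt r$ and $\rho>\sqrt r$ gives $\omega_1\le CL^{-2}\le C\omega_2$. If $x=\rho^2L\ge1$, then $\omega_1\ge c\sqrt x\,\ell(x)^{-3/2}L^{-2}\ge c\omega_2$. Since $\ell(xy)\le\ell(x)\ell(y)$ and $\ell(x)\le x$ for $x,y\ge1$, we also have
$$\omega(\lambda r,\rho)\le\lambda^3\omega(r,\rho)\qquad(1\le\lambda\le1/r).\tag{4}$$

**Theorem 2.1** (Inverse modulus with unknown noise)**.** *Let $d\ge2$, $\sigma\ge0$ and $0<\varepsilon\le1$, and put $\omega=\omega(\varepsilon^{1/d},\sigma\sqrt d)$.*

*(i) Let $\mu,\mu'$ be contractive laws with supports $K,K'$. Let $0\preceq\Sigma\preceq\sigma^2I$, and let $\Sigma'\succeq0$ be arbitrary. If $\mathcal O(\mu*\gamma_\Sigma,\mu'*\gamma_{\Sigma'})\le\varepsilon$, then*
$$d_{\rm H}(K,K')\le C\omega .$$
*If also $\omega\le c$, then $\|\Sigma-\Sigma'\|_{\rm op}\le C\omega^2/d$.*

*(ii) There are $K,K'\in\mathcal K_d$, each containing a ball of radius $1/8$, with*
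$${\rm TV}(P_{K,\sigma^2I},P_{K',\sigma^2I})\le\varepsilon,\qquad d_{\rm H}(K,K')\ge c\omega .$$

The same proof determines the accuracy of finitely many exact moments.

**Corollary 2.2** (Shape from moments)**.** *Let $d\ge2$ and $D\ge1$. The supremum of $d_{\rm H}(K,K')$ over $K,K'\in\mathcal K_d$ whose uniform laws have equal moments up to degree $D$ has order $\min\{1,d^2/D^2\}$.*

The next statement uses the observation and the loss of [1]. There the modulus around a reference with two-sided curvature bounds is $(\log(1/\varepsilon))^{-3/2}$.

**Theorem 2.3** (Transport modulus)**.** *Fix $d\ge2$ and $\sigma>0$. For small $\varepsilon$, the supremum of $W_2(\mu_K,\mu_{K'})$ over convex bodies between $B/8$ and $B$ with $W_1(P_{K,\sigma^2I},P_{K',\sigma^2I})\le\varepsilon$ has order*
$$\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right)^{5/2}.$$
*Here the constants depend on $d$ and $\sigma$.*

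### 2.1 Minimax estimation

Let $Y_1,\dots,Y_n$ be independent with law $P_{K,\Sigma}$.

**Theorem 2.4** (Estimation with unknown covariance)**.** *For every $n\ge1$ and $d\ge2$ there is an estimator $\widehat K_n\in\mathcal K_d$, depending only on the sample, such that for every $\sigma\ge0$,*
$$\sup_{K\in\mathcal K_d}\ \sup_{0\preceq\Sigma\preceq\sigma^2I}\mathbb E_{K,\Sigma}\,d_{\rm H}(\widehat K_n,K)\le C\,\omega(n^{-1/d},\sigma\sqrt d).$$
*Conversely, every estimator $\widetilde K_n$, even one that knows $\sigma$, satisfies*
$$\sup_{K\in\mathcal K_d}\mathbb E_{K,\sigma^2I}\,d_{\rm H}(\widetilde K_n,K)\ge c\,\omega(n^{-1/d},\sigma\sqrt d).$$
*The lower bound remains true for bodies containing a ball of radius $1/8$.*

The third line of (3) gives both rates quoted in the introduction. The first line gives the noiseless rate $n^{-1/d}$. We make no claim of computational efficiency for $\widehat K_n$, or of optimality for the covariance bound in Theorem 2.1.

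From now on $\rho=\sigma\sqrt d$.

## 3 Rigidity of a hard edge

Call a compactly supported law on $\mathbb R$ *contractive at its endpoint* if (1) holds when $x$ is its right endpoint, with the same exponent $d$. Every one-dimensional projection of a contractive law has this property: apply (1) to a cylinder, with $x$ a support point. The edge mass $F(t)=\mu([b-t,b])$ of such a law, with endpoint $b$, satisfies
$$F(\lambda t)\le(2\lambda)^dF(t)\qquad(\lambda\ge1).\tag{5}$$

Let $\mu$ have right endpoint $0$. A continuous function $q:\mathbb R\to\mathbb R$ is an *edge profile of range $M_*$* for $\mu$ if
$$\begin{aligned}&|q(w)|\le\min\{1,|w|^{-1/2}\}&&\text{on an interval }[w_0,0]\supset\operatorname{supp}\mu\cup[-M_*,0],\\ &q(w)\ge\tfrac12&&\text{on }[-1,0],\\ &\tfrac12e^{\sqrt w/4}\le q(w)\le e^{\sqrt w}&&\text{on }[0,M_*].\end{aligned}\tag{6}$$
Its *tests* are the nonnegative functions
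$$\varphi_\lambda(w)=q(w/\lambda)^{6d}\quad(1\le\lambda\le M_*),\qquad\varphi_*(w)=w^2q(w)^{6d}.$$

**Lemma 3.1** (Edge rigidity)**.** *There is an absolute $M_*$ with the following property. Let $\mu,\mu'$ be contractive at their endpoints $0,\beta$. Put $F=\mu([-1,0])$ and $\nu=\mu'*N(0,\tau)$, where $\tau\ge0$. Suppose that every test of some edge profile of range $M_*$ for $\mu$ satisfies*
$$\Big|\int\varphi\,d(\nu-\mu)\Big|\le2^{-6d-1}F.\tag{7}$$
*Then $\tau\le C/d$, $|\beta|\le C$, and $\mu'([\beta-1,\beta])\le C^dF$.*

*Proof.* The constants in this proof do not depend on $M_*$, which is chosen last.

*Mass near the edge.* By (6), $Z=\int\varphi_1\,d\mu\ge2^{-6d}F$. Summing over dyadic shells with (5) gives
$$\int\varphi_\lambda\,d\mu\le(2\lambda)^dF+\sum_{i\ge0}2^{-3di}(2^{i+2}\lambda)^dF\le3(4\lambda)^dF.\tag{8}$$
Let $A=2^9$. Since $\varphi_*(w)\le|w|^{-2d}$ on the part of $\operatorname{supp}\mu$ to the left of $-1$,
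$$\int_{w<-A}\varphi_*\,d\mu\le\sum_{i\ge0}(2^iA)^{-2d}(2^{i+2}A)^dF\le2(4/A)^dF\le Z .$$
Thus (7) gives $\int\varphi_1\,d\nu\ge Z/2$ and $\int w^2\varphi_1\,d\nu\le(A^2+2)Z$. With $I=[-3A,3A]$, Chebyshev's inequality yields $\int_I\varphi_1\,d\nu\ge Z/4$. On $I$ we have $\varphi_1\le C^d$, so
$$\nu(I)\ge C^{-d}F.$$
Since $\varphi_\lambda\ge2^{-6d}$ on $[-\lambda,\lambda]$, (7) and (8) give
$$\nu([-\lambda,\lambda])\le(C\lambda)^dF\qquad(1\le\lambda\le M_*).\tag{9}$$
Let $6A\le M\le M_*/2$. Then $I+M\subset[M/2,2M]$, where $\varphi_1\ge2^{-6d}e^{d\sqrt M}$. Also $I-M\subset[-2M,2M]$. Hence, for an absolute $C_1\ge8$,
$$\nu(I+M)\le\big(C_1e^{-\sqrt M}\big)^d\nu(I),\qquad\nu(I-M)\le(C_1M)^d\nu(I).\tag{10}$$
Fix $M_1\ge6A$ such that $C_1^2M_1e^{-\sqrt{M_1}}\le e^{-1}$.

*The variance.* If $\tau>0$, the function $v\mapsto e^{v^2/(2\tau)}\nu(I+v)$ is the Laplace transform of a positive measure. It is therefore log-convex, and
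$$\nu(I)^2\le e^{M_1^2/\tau}\,\nu(I+M_1)\,\nu(I-M_1)\le e^{M_1^2/\tau-d}\,\nu(I)^2 .$$
This proves $\tau\le M_1^2/d$.

*The endpoint cannot lie far to the right.* Suppose $\beta\ge2M_1$ and put $\lambda=1-M_1/\beta\ge1/2$. Let $\xi\sim\mu'$ and $\zeta\sim N(0,\tau)$ be independent. The law of $\beta+\lambda(\xi-\beta)$ is at most $4^d\mu'$, and the law of $\lambda\zeta$ is at most twice that of $\zeta$. The sum of these two variables is $M_1+\lambda(\xi+\zeta)$. Therefore
$$\nu(I)\le2\cdot4^d\,\nu(M_1+\lambda I)\le8^d\,\nu(I+M_1),$$
which contradicts (10).

*The endpoint cannot lie far to the left.* Suppose $\beta<-2M$. Then $\tau>0$, because $\nu(I)>0$. For $w\in I$ and $x\le\beta$ we have $(w-x)^2\ge(w-M-x)^2+M^2$. Hence
$$\nu(I-M)\ge e^{M^2/(2\tau)}\nu(I)\ge e^{dM^2/(2M_1^2)}\nu(I).$$
This contradicts (10) for a sufficiently large absolute $M=M_2\ge M_1$.

Take $M_*=4M_2$. We have shown that $|\beta|\le2M_2$, and Chebyshev's inequality gives $\Pr(|\zeta|\le M_1)\ge1/2$. Consequently $\mu'([\beta-1,\beta])\le2\nu([-M_*,M_*])$, and (9) proves the last assertion. □

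Fix this $M_*$, and put $k_0=\sqrt{2M_*}$.

## 4 Two edge profiles and their deconvolution

In this section $\mu_0,\mu_1$ are laws on $[-1,1]$, contractive at their endpoints $b_0,b_1$, with edge masses $F_0,F_1$. Let $T_i$ be the survival function of $\mu_i*N(0,s_i)$. We assume
$$0\le s_0\le s_1,\qquad s_0\le\sigma^2,\qquad\sup_y\big|T_0(y)^{1/3}-T_1(y)^{1/3}\big|^3\le\eta .$$
Factoring the difference of cubes gives
$$|T_1-T_0|\le3\eta^{1/3},\qquad|T_1-T_0|\le6\big(\eta+\eta^{1/3}T_0^{2/3}\big).\tag{11}$$
Put $\nu=\mu_1*N(0,s_1-s_0)$. For an entire function $\varphi$ of at most exponential growth, let $\psi(y)=\mathbb E\varphi(y+i\sqrt{s_0}\,G)$. The mean value property gives $\mathbb E\psi(y+\sqrt{s_0}\,G)=\varphi(y)$. Integration by parts then yields
$$\int\varphi\,d(\nu-\mu_0)=\int\psi'(y)\,\big(T_1(y)-T_0(y)\big)\,dy.\tag{12}$$

### 4.1 An entire profile for small noise

**Proposition 4.1.** *Let $k\ge k_0$ and $\delta>0$. If*
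$$\delta\ge\rho k^{-3/2},\qquad\eta\le e^{-C_3dk}\max\{F_0(\delta),F_1(\delta)\}$$
*for a sufficiently large absolute $C_3$, then $|b_0-b_1|\le C\delta$ and $s_1-s_0\le C\delta^2/d$.*

*Proof.* Use the coordinate $w=(y-b_0)/\delta$. The common noise variance becomes $s=s_0/\delta^2\le k^3/d$. Define
$$S(u)=\frac{\sinh\sqrt u}{\sqrt u}=\int_0^1\cosh(t\sqrt u)\,dt,\qquad q(w)=S(w-w^2/k^2).$$
Write $u=w-w^2/k^2$. For $w\le0$ we have $u\le w$ and $S(u)=\sin\sqrt{|u|}/\sqrt{|u|}$, with $|u|\le2$ on $[-1,0]$. For $0\le w\le k^2/2$ we have $w/2\le u\le w$ and $\cosh(\sqrt u/2)\le S(u)\le e^{\sqrt u}$. These facts prove (6).

For complex $w$, write $u=k^2/4-z^2$ with $z=w/k-k/2$. Then
$$(\operatorname{Re}\sqrt u)^2=\tfrac12(|u|+\operatorname{Re}u)\le k^2/4+(\operatorname{Im}z)^2 .$$
Moreover $|S(u)|\le e^{|\operatorname{Re}\sqrt u|}\min\{1,|u|^{-1/2}\}$, and $|u|\ge|w|$ when $|w|\ge2k^2$. Hence
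$$|q(w)|\le Ck(1+|w|)^{-1/2}e^{k/2+|\operatorname{Im}w|/k}.$$
By Cauchy's estimate on unit discs, every test satisfies
$$|\varphi'(w)|\le e^{Cdk}(1+|w|)^{-2d}e^{6d|\operatorname{Im}w|/k}.$$
Since $\mathbb Ee^{6d\sqrt s|G|/k}\le2e^{18dk}$, we obtain $|\psi'(w)|\le e^{Cdk}(1+|w|)^{-2d}$ for real $w$.

By (5) and $\|G\|_{L^d}\le\sqrt d$, the rescaled survival function obeys
$$T_0(w)\le2^dF_0(\delta)\,\mathbb E(1+|w|+\sqrt s|G|)^d\le e^{Cdk}(1+|w|)^dF_0(\delta).$$
Now (11) and (12) bound the left side of (7) by $e^{Cdk}\big(\eta+\eta^{1/3}F_0(\delta)^{2/3}\big)$. Thus Lemma 3.1 applies whenever
$$\eta\le e^{-C_2dk}F_0(\delta),\tag{13}$$
for a suitable absolute $C_2$. It gives both conclusions, and also $F_1(\delta)\le C^dF_0(\delta)$.

It remains to show that the hypothesis implies (13). Take $C_3\ge C_2$ and suppose that (13) fails. Then $\eta\le e^{-C_3dk}F_1(\delta)$. Let $\delta'$ be the first of $2\delta,4\delta,\dots$ at which (13) holds. It exists because $F_0$ eventually equals one. The argument above applies at scale $\delta'$, so (5) gives
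$$F_1(\delta)\le F_1(\delta')\le C^dF_0(\delta')\le(4C)^dF_0(\delta'/2)<(4C)^de^{C_2dk}\eta .$$
This is a contradiction when $C_3$ is large. □

### 4.2 A polynomial profile for large noise

**Lemma 4.2.** *Let $p\ge7$, $R=2+\sigma\sqrt p$ and $\eta\le e^{-p}$. If $\varphi$ is a polynomial with $|\varphi(z)|\le(3+|z|)^p$ on $\mathbb C$, then*
$$\Big|\int\varphi\,d(\nu-\mu_0)\Big|\le\eta^{1/6}R^{Cp}.$$

*Proof.* We first bound the larger variance. At $y=1+\sigma\sqrt{2p}$ we have $T_0(y)\le e^{-p}$, and hence $T_1(y)\le8e^{-p}$. If $s_1>0$, then
$$T_1(y)\ge\Pr(\sqrt{s_1}\,G>y+1)\ge\tfrac14e^{-(y+1)^2/s_1}.$$
It follows that $s_1\le2(y+1)^2/p\le4R^2/p$.

Gaussian tails now give $|T_1-T_0|(y)\le e^{-py^2/(32R^2)}$ for $|y|\ge2$. Taking a geometric mean with (11), we get for every real $y$
$$|T_1-T_0|(y)\le2\eta^{1/6}e^{p(1-y^2/R^2)/64}.$$
Cauchy's estimate gives $|\varphi'(z)|\le(4+|z|)^p$, and Minkowski's inequality gives $|\psi'(y)|\le(2R+|y|)^p$. Substituting $y=Rt$ in (12) bounds the integral by $\eta^{1/6}(CR)^{p+1}$. Since $R\ge2$, this proves the lemma. □

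**Proposition 4.3.** *Let $k\ge k_0$ be an odd integer. If $\eta\le(2+\rho^2k)^{-C_4dk}$ for a sufficiently large absolute $C_4$, then $|b_0-b_1|\le Ck^{-2}$ and $s_1-s_0\le Ck^{-4}/d$.*

*Proof.* Put $\delta=2/k^2$ and $w=(y-b_0)/\delta$. The rescaled law $\mu_0$ is supported in $[-k^2,0]$. Define $q$ by
$$q(k^2\sinh^2\theta)=\frac{\sinh k\theta}{k\sinh\theta}=\frac1k\sum_{|j|\le(k-1)/2}\cosh2j\theta.\tag{14}$$
This is a polynomial of degree $(k-1)/2$ with nonnegative coefficients.

On $[-k^2,0]$ it equals $\sin(k\theta)/(k\sin\theta)$, where $w=-k^2\sin^2\theta$ and $0\le\theta\le\pi/2$. This gives the first line of (6). It also gives the second, since $k\theta\le\pi/2$ when $|w|\le1$. For $0\le w\le k^2$, the parameter in (14) satisfies $\frac78\sqrt w\le k\theta\le\sqrt w$. Jensen's inequality gives $\cosh(4k\theta/9)\le q(w)\le e^{k\theta}$, which proves the third line.

For complex arguments,
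$$|q(w)|\le q(|w|)\le(1+2\sqrt{|w|}/k)^k\le(3+|y|)^k .$$
Every test is therefore bounded by $(3+|y|)^{10dk}$. Also $F_0(\delta)\ge(\delta/4)^d=(2k^2)^{-d}$ by (5). Lemma 4.2 with $p=10dk$ yields (7) when $C_4$ is large. Lemma 3.1 completes the proof. □

## 5 From projections to the body

The discrepancy (2) gives less information about directions in fine nets. The next lemma shows that a fine net is needed only where the corresponding cap has large mass.

**Lemma 5.1** (Choice of direction)**.** *Let $\mu,\mu'$ be contractive laws with supports $K\ne K'$, and let $0<\delta\le1/2$. There are $j\ge1$ and $u\in\mathcal N_j$ such that*
$$|h_K(u)-h_{K'}(u)|\ge\tfrac12d_{\rm H}(K,K')-\delta,$$
*and one of the two projections onto $u$ has edge mass $F(5\delta)\ge2^j(\delta/2)^d/10$.*

*Proof.* Put $\Delta=d_{\rm H}(K,K')$. By symmetry, assume that $x_1\in K$ has distance $\Delta$ from $K'$. Let $x_0$ be its nearest point in $K'$, and put $u_0=(x_1-x_0)/\Delta$. The depth $t(x)=\langle x_0-x,u_0\rangle$ is nonnegative on $K'$. Let $x_2$ maximize $|x-x_0|$ over $\{x\in K':t(x)\le\delta\}$, and put $R_0=|x_2-x_0|$. Convexity gives
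$$|x-x_0|\le R_0\max\{1,t(x)/\delta\}\qquad(x\in K').$$
Let $j\ge1$ be minimal with $2^{-j}R_0\le\delta$, and choose $u\in\mathcal N_j$ within $2^{-j}$ of $u_0$. For $x\in K'$,
$$\langle x-x_0,u\rangle\le-t(x)+\max\{\delta,t(x)\}\le\delta .$$
Thus $h_{K'}(u)\le\langle x_0,u\rangle+\delta$, while $h_K(u)\ge\langle x_1,u\rangle\ge\langle x_0,u\rangle+\Delta/2$. This is the first claim.

Every $x\in[x_0,x_2]$ satisfies $\langle x-x_0,u\rangle\ge-2\delta$. The homothet $x+\delta(K'-x)$ lies within $2\delta$ of $x$. It therefore lies in the cap of $K'$ of depth $5\delta$ in direction $u$, and it has mass at least $(\delta/2)^d$. Centers spaced $5\delta$ apart give disjoint homothets. Their number is at least $\max\{1,R_0/(5\delta)\}\ge2^j/10$. □

*Proof of Theorem 2.1(i).* Let $r=\varepsilon^{1/d}$. For $u\in\mathcal N_j$, label the two projections so that the smaller noise variance comes first. That variance is at most $\sigma^2$. Section 4 therefore applies with $\eta=2^j\varepsilon$.

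*The bound by $\omega_1$.* Put
$$k=\max\Big\{k_0,\frac{\ell(1+\rho/r)}{C_3+2}\Big\},\qquad\delta=C_5(r+\rho)k^{-3/2}\asymp\omega_1 .$$
Since $k^{3/2}e^{C_3k}\le C(1+\rho/r)$, a large absolute $C_5$ ensures
$$10\varepsilon\le e^{-C_3dk}(\delta/2)^d .$$
If $\delta>1/2$, use $d_{\rm H}\le2$. Otherwise, apply Proposition 4.1 at scale $5\delta$ in the direction given by Lemma 5.1. This proves $d_{\rm H}(K,K')\le C\omega_1$.

When $\delta\le1/2$, every direction has $F(5\delta)\ge(\delta/2)^d$. The proposition then applies to all $u\in\mathcal N_2$, and
$$\|\Sigma-\Sigma'\|_{\rm op}\le2\max_{u\in\mathcal N_2}|\langle(\Sigma-\Sigma')u,u\rangle|\le C\omega_1^2/d .$$

*The bound by $\omega_2$.* We may assume that $\omega_2$ is smaller than any prescribed absolute constant. Let $k$ be the largest odd integer not exceeding $c_2L/\ell(1+\rho^2L)$, with $c_2$ small and absolute. Then $k_0\le k\le L$, $k^{-2}\asymp\omega_2$, and
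$$(2+\rho^2k)^{C_4dk}\le e^{dL/2}.$$
Choose $j$ with $k^2\le2^j<2k^2$. Since $L$ is large, $2^j\varepsilon\le2L^2e^{-d(L-1)}\le e^{-dL/2}$. Proposition 4.3 applies to every $u\in\mathcal N_j$. Support functions of subsets of $B$ are 1-Lipschitz, so $d_{\rm H}(K,K')\le Ck^{-2}\le C\omega_2$. The same net gives $\|\Sigma-\Sigma'\|_{\rm op}\le C\omega_2^2/d$.

Together with $d_{\rm H}\le2$, these estimates prove both assertions. □

## 6 Matching bodies in every dimension

### 6.1 A small group with exact averages

The torus $\mathbb T^m$ acts on $\mathbb C^m=\mathbb R^{2m}$ by coordinatewise multiplication. Put $v=m^{-1/2}(1,\dots,1)\in\mathbb C^m$.

**Lemma 6.1.** *For integers $m,k\ge1$ there are a finite subgroup $\Gamma\subset\mathbb T^m$ and an element $t\in\mathbb T^m$ with two properties. No character $\xi\in\mathbb Z^m$ with $0<\|\xi\|_1\le mk$ is trivial on $\Gamma$. Also, $|tv-gv|\ge1/(40k)$ for every $g\in\Gamma$.*

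*Proof.* The number of characters with $\|\xi\|_1\le mk$ is at most
$$e^m\Big(\sum_{j\in\mathbb Z}e^{-|j|/k}\Big)^m\le(9k)^m .$$
Choose a prime $Q$ with $(9k)^m<Q\le2(9k)^m$. Each nonzero character in this range is nonzero modulo $Q$. For uniform $z\in(\mathbb Z/Q)^m$, the probability that $\xi\cdot z=0$ is therefore $1/Q$. Some $z$ avoids all these events. Let $\Gamma$ be generated by $(e^{2\pi iz_j/Q})_{j\le m}$.

For Haar-random $t$ and fixed $g$, the exponential Markov inequality gives
$$\Pr(|tv-gv|\le\alpha)\le\Big(\frac e{2\pi}\int_{\mathbb R}e^{-4\theta^2/(\pi^2\alpha^2)}\,d\theta\Big)^m\le(2\alpha)^m .$$
At $\alpha=1/(40k)$, the sum over $\Gamma$ is at most $2(9/20)^m<1$. □

We also use the standard consequence of moment matching. Let a signed measure $\lambda$, supported in $bB$, annihilate polynomials of degree at most $D=\lceil dk/4\rceil$. In total variation norm,
$$\|\lambda*\gamma_{\sigma^2I}\|\le\|\lambda\|\Big(\frac{11b^2}{\rho^2k}\Big)^{dk/8}\qquad\text{if }\rho^2k\ge22b^2.\tag{15}$$
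To see this, let $\phi_\sigma$ be the Gaussian density and put $\vartheta=eb^2/(\sigma^2D)\le11b^2/(\rho^2k)\le1/2$. Cauchy–Schwarz gives
$$\|\lambda*\phi_\sigma\|_1^2\le\int\frac{(\lambda*\phi_\sigma)^2}{\phi_\sigma}=\iint e^{\langle x,y\rangle/\sigma^2}\,d\lambda(x)\,d\lambda(y)\le\|\lambda\|^2\sum_{i>D}\vartheta^i\le\|\lambda\|^2\vartheta^D .$$

**Proposition 6.2.** *Let $d\ge2$, let $k\ge2$ be an integer, and let $0<a\le1/16$. The following pairs exist in $\mathcal K_d$, with each body containing a ball of radius $1/8$.*

*(i) A pair with $d_{\rm H}\ge c/k^2$ whose uniform laws have equal moments up to degree $\lceil dk/4\rceil$.*

*(ii) A pair with $d_{\rm H}\ge ca/k^2$ whose outputs under noise $\sigma^2I$ satisfy ${\rm TV}^{1/d}\le Ca$ for every $\sigma\ge0$, and ${\rm TV}^{1/d}\le Cae^{-ck}$ whenever $a^2\le c\rho^2k$.*

*Proof for $d\ge3$.* Write $x=(x',x_d)$ and put $m=\lfloor(d-1)/2\rfloor\ge d/4$. Let the torus act on the first $2m$ coordinates, and take $\Gamma,t$ from Lemma 6.1. Consider the cone
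$$V=\{x:|x'|\le x_d\le1/2\}\subset B .$$
For a unit vector $e\in\mathbb R^{d-1}$ put $\Lambda_e(x)=\langle x',e\rangle-2x_d+a$. With $\kappa=a/(2(40k)^2)$, define
$$K=\{x\in V:\ x_d\ge a,\ \ \Lambda_{gv}(x)\le-\kappa\ \text{ for all }g\in\Gamma\},\qquad K'=tK .$$
The point $z=(a\,tv,a)$ satisfies $\Lambda_{gv}(z)=-a|tv-gv|^2/2\le-\kappa$, so it belongs to $K$. On the other hand, $\Lambda_{tv}(z)=0$, while $\Lambda_{tv}\le-\kappa$ on $K'$. Hence $d_{\rm H}(K,K')\ge\kappa/\sqrt5$.

On $V$ we have $\Lambda_e(x)\le a-x_d$. Both bodies therefore contain $V\cap\{x_d\ge2a\}$, which contains a ball of radius $1/8$. They have equal volume and differ only inside $4aV\subset3aB$. Thus $\mu_K-\mu_{K'}$ is supported in $3aB$, and
$${\rm TV}(\mu_K,\mu_{K'})\le\frac{(4a)^d}{1-4^{-d}}\le(5a)^d .$$

Let $f$ be a polynomial of degree at most $mk$. The function $s\mapsto\int f\,d\mu_{sK}$ on $\mathbb T^m$ is a trigonometric polynomial with frequencies $\|\xi\|_1\le mk$. It is $\Gamma$-invariant, so it is constant by Lemma 6.1. The two uniform laws consequently have equal moments up to degree $mk\ge\lceil dk/4\rceil$.

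Taking $a=1/16$ proves (i). Applying (15) with $b=3a$ proves (ii). □

### 6.2 An analytic corner in the plane

*Proof of Proposition 6.2 for $d=2$.* For (i), take a regular $(k+1)$-gon of circumradius $1/2$ and its rotation by $\pi/(k+1)$. The invariance argument above matches their moments up to degree $k$. Their distance is at least $\frac12(1-\cos\frac\pi{k+1})$.

A planar corner has no rotational symmetry, so for (ii) we use analyticity instead. Put
$$u(\theta)=(a^2\cos^2\theta+\sin^2\theta)^{1/2},\qquad\chi=u+u''=a^2/u^3 .$$
Then $\chi\le\chi(0)=1/a$ and $\int_0^{2\pi}\chi\le2\pi$. For real $\theta$ and complex $|\zeta|\le a/20$,
$$|u^2(\theta+\zeta)-u^2(\theta)|\le5|\zeta|u(\theta)\le u(\theta)^2/4 .$$
Thus $u$ and $\chi$ are holomorphic on the strip $|\operatorname{Im}\theta|\le a/20$, with
$$|u(\theta+\zeta)-u(\theta)|\le5|\zeta|,\qquad|\chi(\theta+\zeta)|\le2\chi(\theta).\tag{16}$$
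Cauchy's estimates give $|\chi'|\le C\chi/a$ and $|\chi''|\le C\chi/a^2$ on the real line.

Let $N=\lceil k/a\rceil$ and define
$$g(\theta,t)=2+u(\theta)+c_0tN^{-2}\chi(\theta),\qquad g_\pm(\theta)=g(\theta,\pm\cos N\theta).$$
For a small absolute $c_0$, we have $g_\pm+g_\pm''\ge2+(1-Cc_0)\chi>0$ and $1\le g_\pm\le4$. The radial functions $1/g_\pm$ therefore define convex bodies $K_\pm$ between $B/4$ and $B$. Their gauges are 4-Lipschitz and differ by $2c_0/(aN^2)$ at $\theta=0$. Hence $d_{\rm H}(K_+,K_-)\ge ca/k^2$. Their symmetric difference has area at most $CN^{-2}\le Ca^2$, which gives the first total variation bound.

For the second, let $\sigma>0$, $J=1/g$ and $e_\theta=(\cos\theta,\sin\theta)$. Put
$$H_z(\theta,s)=\int_{-s}^s\phi_\sigma\big(z-J(\theta,t)e_\theta\big)\,J(\theta,t)\,\partial_tJ(\theta,t)\,dt .$$
Polar coordinates give
$$(1_{K_+}-1_{K_-})*\phi_\sigma(z)=\int_0^{2\pi}H_z(\theta,\cos N\theta)\,d\theta .$$
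On the strip, (16) implies $|\operatorname{Im}(Je_\theta)|\le Ca$ and $|J\partial_tJ|\le CN^{-2}\chi(\operatorname{Re}\theta)$. For $\zeta\in\mathbb C^2$ one has $\int|\phi_\sigma(z-\zeta)|\,dz=e^{|\operatorname{Im}\zeta|^2/(2\sigma^2)}$. It follows that
$$\int|H_z(\theta,s)|\,dz\le CN^{-2}\chi(\operatorname{Re}\theta)\,e^{Ca^2/\sigma^2}\qquad(|s|\le1).$$
Expand the smooth function $\alpha\mapsto H_z(\theta,\cos\alpha)$ in a Fourier series. Its constant term vanishes because $H_z$ is odd in $s$. In the term containing $e^{ijN\theta}$, shift the $\theta$-contour by $i\operatorname{sign}(j)a/20$. This gives
$$\|(1_{K_+}-1_{K_-})*\phi_\sigma\|_1\le CN^{-2}e^{Ca^2/\sigma^2}\sum_{j\ne0}e^{-|j|k/20}\le Ca^2e^{Ca^2/\sigma^2-k/20}.$$
The two areas are at least $\pi/16$ and differ by at most this quantity, so normalization costs only a constant factor. When $a^2\le c\rho^2k$, the exponent is at most $-k/40$. □

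### 6.3 Choice of parameters

*Proof of Theorem 2.1(ii).* With $r=\varepsilon^{1/d}$, we need ${\rm TV}^{1/d}\le r$.

If $\rho\le r$, use Proposition 6.2(ii) with $k=2$ and $a$ a small multiple of $r$. The separation is at least $cr\ge c\omega_1/2$.

If $r<\rho\le L^{-1/2}$, put $l=\ell(1+\rho/r)\le2L$. Use the same family with $a=c'\rho\sqrt l$ and $k=\lceil C'l\rceil$, where $c'$ is small and $C'$ is large. Then $a\le1/16$ and $a^2\le c\rho^2k$. Moreover
$${\rm TV}^{1/d}\le\rho\sqrt l\,e^{-2l}\le\rho e^{-l}\le r .$$
The separation is at least $c\rho l^{-3/2}\ge c\omega_1/2$.

If $x=\rho^2L>1$, use Proposition 6.2(i) with
$$k=\big\lceil C'\max\{1,L/\ell(1+x)\}\big\rceil .$$
For large $C'$, we have $\rho^2k\ge C'x/\ell(1+x)\ge11\sqrt{e(1+x)}$. Hence (15) with $b=1$ gives
$${\rm TV}^{1/d}\le e^{-k\ell(1+x)/16}\le e^{-L}\le r .$$
The separation is at least $c\min\{1,\omega_2\}$. In each case it is at least $c\omega$. □

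## 7 Moments and transport

*Proof of Corollary 2.2.* For the lower bound use Proposition 6.2(i) with $k=\max\{2,\lceil4D/d\rceil\}$. For the upper bound we may assume that $D/d$ is large. Let $k$ be the largest odd integer not exceeding $D/(3d)$. The tests of the profile (14) have degree at most $3dk\le D$. In every direction, (7) therefore holds with $\tau=0$ and with zero on the left. Lemma 3.1 gives $|h_K-h_{K'}|\le Ck^{-2}$. □

*Proof of Theorem 2.3.* Constants in this proof depend on $d$ and $\sigma$.

*Upper bound.* Put $k=c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ with $c$ small. The projected outputs have bounded densities, so their distribution functions differ by at most $C\sqrt\varepsilon$. Theorem 2.1 gives $d_{\rm H}(K,K')\le Ck^{-2}$.

Let $f,f'$ be the two uniform densities. For $|\xi|\le k$, the Taylor polynomial of $e^{-i|\xi|y}$ of degree $\lceil8k\rceil$ has error at most $e^{-k}$ on $[-1,1]$. It is bounded by $(3+|y|)^{10k}$ on $\mathbb C$. Lemma 4.2, applied in the direction of $\xi$ with $s_0=s_1$, yields
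$$|\widehat f(\xi)-\widehat{f'}(\xi)|\le Ce^{-k}\qquad(|\xi|\le k).\tag{17}$$

The set $\Omega=K\cup K'$ is the image of $B$ under a radial bi-Lipschitz map of $\mathbb R^d$ with uniform constants. Let $\|\nabla\varphi\|_{L^2(\Omega)}\le1$. After subtracting a constant, we can extend $\varphi$ from $\Omega$ with $\|\varphi\|_{H^1(\mathbb R^d)}\le C$. Split $\varphi=\varphi_0+\varphi_1$ into frequencies below and above $k$. By (17), $\varphi_0$ contributes at most $Ck^{d/2}e^{-k}$ to $\int\varphi(f-f')$.

For the other part, $\|\varphi_1\|_2\le C/k$ and $\|\varphi_1\|_{H^1}\le C$. On $K\cap K'$ we have $|f-f'|\le Ck^{-2}$, so this region contributes $O(k^{-3})$. Each ray from the origin meets $K\triangle K'$ in an interval of length at most $Ck^{-2}$. The one-dimensional inequality $\|h\|_\infty^2\le C\|h\|_2\|h\|_{H^1}$ on $[1/8,1]$ gives
$$\int_{K\triangle K'}|\varphi_1|\le Ck^{-2}\int_{\mathbb S^{d-1}}\sup_{1/8\le t\le1}|\varphi_1(t\theta)|\,d\theta\le Ck^{-2}\big(\|\varphi_1\|_2\|\varphi_1\|_{H^1}\big)^{1/2}\le Ck^{-5/2}.$$
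The midpoint $\bar\mu=(\mu_K+\mu_{K'})/2$ has density bounded below on $\Omega$. Hence $\|\mu_K-\mu_{K'}\|_{\dot H^{-1}(\bar\mu)}\le Ck^{-5/2}$. Apply Peyre's inequality $W_2(\bar\mu,\nu)\le2\|\bar\mu-\nu\|_{\dot H^{-1}(\bar\mu)}$ [13] with $\nu=\mu_K$ and with $\nu=\mu_{K'}$. This proves the upper bound.

*Lower bound.* Identify the first two coordinates with $z\in\mathbb C$. Let $K$ be the product of the polygon with vertices $\frac12e^{2\pi ij/k}$ and the ball of radius $1/2$ in $\mathbb R^{d-2}$. Let $K'$ be its rotation by $\pi/k$ in the $z$-plane. Their moments agree below degree $k$. The computation proving (15) bounds the output total variation by $(C/k)^{(k-1)/2}$. The output $W_1$ distance is at most $C\sqrt{\rm TV}$, because second moments are bounded. It is thus at most $\varepsilon$ for some integer $k\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

Integration over the $k$ central triangles shows that $\varphi=\operatorname{Re}(2z)^k$ has means $\pm2/((k+1)(k+2))$ under the two uniform laws. Their displacement interpolation has density at most $1/|K|$ [14]. It stays in the product of the disc $\{|z|\le1/2\}$ and the ball, on which $\int|\nabla\varphi|^2\le Ck$. Differentiating along the interpolation and using Cauchy–Schwarz gives
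$$k^{-2}\le C\sqrt k\,W_2(\mu_K,\mu_{K'}).\qquad\square$$

## 8 Estimation from noisy points

The cube roots and the weights in (2) make its empirical error of order $d/n$, with no logarithmic loss.

**Lemma 8.1.** *Let $P_n$ be the empirical law of $n$ independent samples from any law $P$ on $\mathbb R^d$. For $x\ge12d$,*
$$\Pr\{n\,\mathcal O(P_n,P)>8x\}\le Ce^{-x/2}.$$

*Proof.* Fix a direction. By the quantile transform, it suffices to consider $N(t)=\#\{i:U_i\le t/n\}$ for $0\le t\le n$, with independent uniform $U_i$. Let $x\ge1$. At the points $t_i=xi^3\le n$, Bernstein's inequality gives
$$\Pr\{|N(t_i)-t_i|>xi^2\}\le2e^{-xi/3}.$$
Outside these events, $|N(t_i)^{1/3}-t_i^{1/3}|\le x^{1/3}$. The difference vanishes at $0$ and $n$, and the cube roots of consecutive grid points differ by at most $x^{1/3}$. By monotonicity,
$$\Pr\Big\{\sup_t|N(t)^{1/3}-t^{1/3}|^3>8x\Big\}\le Ce^{-x/3}.$$
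Use this with $2^jx$ in place of $x$ for each $u\in\mathcal N_j$. Since $|\mathcal N_j|\le e^{2^jd}$, the sum of the probabilities is at most $C\sum_{j\ge1}e^{-2^jx/4}$ when $x\ge12d$. □

*Proof of Theorem 2.4.* Enumerate the pairs $(K_i,\Sigma_i)$ consisting of a polytope in $\mathcal K_d$ with rational vertices and a rational positive definite matrix. The laws $Q_i=P_{K_i,\Sigma_i}$ are dense in the model in total variation. This includes singular $\Sigma$, because $\mu_K$ has a density. Select the first index $\hat\imath$ with
$$\mathcal O(P_n,Q_{\hat\imath})^{1/3}<\inf_i\mathcal O(P_n,Q_i)^{1/3}+n^{-1/3},$$
and put $\widehat K_n=K_{\hat\imath}$. The supremum over $y$ in (2) may be restricted to rationals, so this estimator is measurable. It uses neither $\Sigma$ nor $\sigma$.

Let $P=P_{K,\Sigma}$ with $\Sigma\preceq\sigma^2I$. Density and the triangle inequality give
$$\mathcal O(Q_{\hat\imath},P)^{1/3}\le2\,\mathcal O(P_n,P)^{1/3}+n^{-1/3}.$$
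Put $\lambda=\max\{1,n\,\mathcal O(Q_{\hat\imath},P)\}^{1/d}$, so that $1\le\lambda\le n^{1/d}$. Lemma 8.1 gives $\mathbb E\lambda^{2d}\le Cd^2$. Since $2d\ge3$, Jensen's inequality gives $\mathbb E\lambda^3\le C$. Theorem 2.1(i) needs no bound on $\Sigma_{\hat\imath}$. Together with (4), it yields
$$\mathbb E\,d_{\rm H}(\widehat K_n,K)\le C\,\mathbb E\,\omega(\lambda n^{-1/d},\rho)\le C\,\omega(n^{-1/d},\rho).$$

For the lower bound, take the pair in Theorem 2.1(ii) with $\varepsilon=1/(2n)$. The two sample laws have total variation distance at most $1/2$. By the triangle inequality, every estimator has risk at least $d_{\rm H}(K,K')/4$ under one of them. Finally, (4) gives
$$\omega\big((2n)^{-1/d},\rho\big)\ge2^{-3/d}\,\omega(n^{-1/d},\rho).\qquad\square$$

## References

[1] S. Schubr, Sharp Wasserstein stability for Gaussian deconvolution of log-concave laws, preprint, October 2026.

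[2] V.-E. Brunel, J. M. Klusowski and D. Yang, Estimation of convex supports from noisy measurements, *Bernoulli* **27** (2021), 772–793. arXiv:1804.09879.

[3] A. Goldenshluger and A. Tsybakov, Estimating the endpoint of a distribution in the presence of additive observation errors, *Statist. Probab. Lett.* **68** (2004), 39–49.

[4] A. Meister, Estimating the support of multivariate densities under measurement error, *J. Multivariate Anal.* **97** (2006), 1702–1717.

[5] L. Dümbgen and G. Walther, Rates of convergence for random approximations of convex sets, *Adv. Appl. Probab.* **28** (1996), 384–393.

[6] C. Butucea and C. Matias, Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model, *Bernoulli* **11** (2005), 309–340.

[7] A. Kousholt and J. Schulte, Reconstruction of convex bodies from moments, *Discrete Comput. Geom.* **65** (2021), 1–42.

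[8] G. Mastroianni and V. Totik, Uniform spacing of zeros of orthogonal polynomials, *Constr. Approx.* **32** (2010), 181–192.

[9] L. Slot and M. Laurent, Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets, *Math. Program.* **193** (2022), 831–871.

[10] S. Ohta, On the measure contraction property of metric measure spaces, *Comment. Math. Helv.* **82** (2007), 805–828.

[11] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.* **48** (2020), 1981–2007.

[12] I. H. Sloan and S. Joe, *Lattice Methods for Multiple Integration*, Oxford University Press, 1994.

[13] R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, *ESAIM Control Optim. Calc. Var.* **24** (2018), 1489–1501.

[14] G. Loeper, Uniqueness of the solution to the Vlasov–Poisson system with bounded density, *J. Math. Pures Appl.* **86** (2006), 68–79.
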